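# Continued Fractions and the Facets of Single Node Flow Polytopes with Two Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let coprime natural numbers $\mu<\lambda$, a number $F>0$ and a set $N$ of arcs with capacities $a_j\in\{\mu,\lambda\}$ be given. The single node flow polytope is the convex hull of the solutions of

$$\sum_{j\in N}y_j\le F,\qquad 0\le y_j\le a_jx_j,\qquad x_j\in\{0,1\}.$$

Write $\lambda/\mu=[q_0;q_1,\dots,q_m]$ as a continued fraction and put $h=m+\max\{1,q_1,\dots,q_m\}$. We prove that the largest number of distinct coefficient pairs in a facet, taken over all $N$ and $F$, is $\Theta(h)$. We obtain a complete linear description whose coefficients are solutions of systems of $O(h)$ linear equations. Up to symmetry it has $(|N|+1)^{O(h)}$ inequalities, and in the worst case the exponent must grow linearly with $h$. For consecutive capacities we give explicit facets with factorially large coefficients.

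**Keywords:** complete description, continued fraction, facets, fixed charge, Hilbert basis, single node flow polytope

## 1 Introduction and Notation

Let $\mu<\lambda$ be coprime natural numbers and let $F>0$ be real. Let $N=N_1\cup N_2$ be a set of $n$ arcs, with capacity $a_j=\mu$ in the *class* $N_1$ and $a_j=\lambda$ in the class $N_2$. We study

$$Q(\mu,\lambda,F):=\operatorname{conv}\{(x,y)\in\{0,1\}^N\times\mathbb R^N \mid y(N)\le F,\ 0\le y_j\le a_jx_j\ (j\in N)\},$$

or $Q$ for short. Since $F$ is real, any two rational capacities can be scaled to this form.

Optimizing over $Q$ is easy. In a vertex at most one arc is partly filled, so one can guess this arc and the number of full arcs in each class, and then sort. One might therefore expect simple facets.

Two classical theorems support this expectation. Padberg, Van Roy and Wolsey [11] described the polytope with one capacity by flow cover inequalities, each of which has at most two distinct coefficient pairs. Weismantel [13] described the 0/1 knapsack polytope with two weights by means of a Hilbert basis, and his inequalities have at most three distinct coefficients. He ended his paper by asking for the facial structure of $Q$. (The bound $y_j\le1$ printed there would make the capacities irrelevant, and we drop it.)

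Later work gave families of facets for arbitrary capacities [4, 7, 10] and pseudopolynomial extended formulations [3]. Agra and Constantino [1, 2] described knapsack sets with two integer variables and one continuous variable, and lifted the resulting inequalities. Dash, Günlük and Wolsey [5] considered knapsack sets with $k$ integer variables and bounded continuous variables without fixed charges. They showed that in a facet the continuous variables have at most $2^k-k$ distinct nonzero coefficients. Knapsacks with few weights are treated in [8, 9]. To our knowledge the question about $Q$ has remained open.

We show that the answer depends on the arithmetic of $\mu$ and $\lambda$. Run the Euclidean algorithm

$$r_{-1}=\lambda,\quad r_0=\mu,\quad r_{i-1}=q_ir_i+r_{i+1}\ \ (0\le i\le m),\quad r_m=1,\quad r_{m+1}=0,$$

and put

$$q:=\max\{1,q_1,\dots,q_m\},\qquad h:=m+q.$$

Our results are the following. All implied constants are absolute.

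- Every facet has $O(h)$ distinct coefficient pairs, whatever $N$ and $F$ are. There is a complete description with $(n+1)^{O(h)}$ inequalities up to symmetry. For integer $F$, integer coefficients of size $\lambda^{O(h)}$ suffice (Theorem 4.1).
- For every pair $(\mu,\lambda)$ and all large $n$, some instance has a facet with at least $(h-2)/3$ distinct coefficient pairs, and has at least $n^{h/3-3}$ facets up to symmetry (Theorem 3.4).
- With capacities $g+2$ and $g+3$ and at most $4g+1$ arcs, coefficients of size at least $g!$ occur, as do exponentially many inequivalent facets (Theorem 3.5).

So the largest number of coefficient pairs is bounded if one capacity divides the other. It has order $\log\lambda$ for consecutive Fibonacci numbers and order $\lambda$ for consecutive integers. Our description specifies its inequalities by linear systems and a validity test. It is not a closed formula, and it may contain redundant inequalities.

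Section 2 deals with exchange vectors. Section 3 constructs facets with many coefficients. Section 4 proves the upper bounds and the description, and Section 5 discusses extensions. Two technical proofs are in the Appendix.

We use the following notation. For $W\subseteq N$ let $a(W):=\sum_{j\in W}a_j$, and likewise for other vectors. We write $W+j$ and $W-j$ for adding and removing an arc. The *count vector* of $W$ is $z(W):=(|W\cap N_1|,|W\cap N_2|)$, and its *residuum* is $\rho(W):=F-a(W)$. Arc $j$ is *open* if $x_j=1$, and its *slack* is $s_j:=a_jx_j-y_j$.

The polytope $Q$ is full-dimensional. The inequalities $y_j\ge0$, $y_j\le a_jx_j$ and $x_j\le1$ are *trivial*. We write inequalities as

$$\sum_{j\in N}(\alpha_jy_j-\beta_jx_j)=\sum_{j\in N}(c_jx_j-\alpha_js_j)\le\gamma,\qquad c_j:=\alpha_ja_j-\beta_j .$$

A *block* is a maximal set of arcs with the same triple $(a_j,\alpha_j,\beta_j)$. Two inequalities are *equivalent* if they differ by positive scaling and permutations within the classes.

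A nontrivial facet has $\alpha,\beta\ge0$, because lowering a flow or opening an arc preserves feasibility. By the form of the vertices, the valid inequalities with $\alpha,\beta\ge0$ form the cone given by

(V1) $c(W)\le\gamma$ whenever $\rho(W)\ge0$;

(V2) $c(W)+c_j-\alpha_j(a_j-\rho(W))\le\gamma$ whenever $j\notin W$ and $0<\rho(W)<a_j$;

(V3) $\alpha_j\ge0$ and $\alpha_ja_j\ge c_j$ for all $j$.

**Example 1.1.** Take $F=19$, four arcs of capacity 5 and three of capacity 6. The knapsack constraint with these data only says $x(N)\le3$. Yet by Theorem 3.5, $Q$ has the facet

$$\sum_{j=1}^4(10y_j-26x_j)+(9y_5-22x_5)+(8y_6-18x_6)+(6y_7-12x_7)\le86 .$$

## 2 Exchange Vectors

The *weight* of $d=(d^1,d^2)\in\mathbb Z^2$ is $w(d):=\mu d^1+\lambda d^2$. Define

$$d_{-1}:=(0,-1),\qquad d_0:=(1,0),\qquad d_{i+1}:=d_{i-1}+q_id_i\quad(0\le i\le m).$$

These vectors lie in one quadrant, and $w(d_i)=(-1)^ir_i$. Two consecutive ones form a basis of $\mathbb Z^2$, and $d_{m+1}=(\lambda,-\mu)$. The vectors $-d_1,-d_3,\dots$ belong to the Hilbert basis of [13]. We regard $\pm d_i$ as an exchange that adds arcs of one class and removes arcs of the other.

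**Observation 2.1.** Let $1\le i\le m$ and choose the sign for which $\pm d_i$ has weight $r_i$. This exchange adds $p\ge1$ arcs of one capacity $a$ and removes $p'\ge1$ arcs of the other capacity $a'$, where $\gcd(p,p')=1$. With the same sign, let $\pm d_{i-1}$ add $p_-$ arcs and remove $p'_-$, and let $\pm d_{i+1}$ add $p_+$ and remove $p'_+$. Then

$$pa-p'a'=r_i,\qquad p_-a-p'_-a'=-r_{i-1},\qquad p_+a-p'_+a'=-r_{i+1},$$

$$p_-\le p,\qquad p'_-\le p',\qquad p_+\le(q_i+1)p,\qquad a'=pr_{i-1}+p_-r_i\ge pq_ir_i .$$

The last equation holds because $pr_{i-1}+p_-r_i=(pp'_--p_-p')a'$ and the determinant is $\pm1$.

Now fix $a\in\{\mu,\lambda\}$. For $0\le i\le m+1$, split the set

$$\{\rho\in(0,a)\mid r_i<\min(\rho,a-\rho)\le r_{i-1}\}$$

into its parts with $\rho\le a/2$ and $\rho>a/2$. The nonempty parts are the *windows of index $i$*. The windows partition $(0,a)$ into at most $2m+4$ intervals. Two points in a window of index $i$ differ by less than $r_{i-1}-r_i$. For $a=\mu$ there is no window of index 0.

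Let $c\in\mathbb R^N$, $U\subseteq N$ and $\alpha\in\mathbb R$. Among the sets $W\subseteq U$ with $0<\rho(W)<a$, let $\mathcal M(U,\alpha)$ consist of those that maximize $c(W)+\alpha\rho(W)$.

**Lemma 2.2.** If all members of $\mathcal M(U,\alpha)$ have their residua in one window of index $i$, then their count vectors are consecutive terms of a progression with difference $d_i$.

*Proof.* Let $W,W'$ be members with $D:=z(W')-z(W)\ne0$, and write $D=\xi d_i+\zeta d_{i-1}$. From $|\xi r_i-\zeta r_{i-1}|=|w(D)|<r_{i-1}$ we get $\xi\neq0$ and $\xi\zeta\ge0$. Hence $d:=\operatorname{sign}(\xi)d_i$ lies coordinatewise between $0$ and $D$.

Moving arcs between $W$ and $W'$ therefore gives two sets with count vectors $z(W)+d$ and $z(W')-d$. The residua change by $\pm r_i$ and stay in $(0,a)$. The sum of the two objective values is unchanged, so both new sets are optimal. Induction on $\|D\|_1$ finishes the proof. ■

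Call $\alpha$ a *breakpoint of $U$* if two members of $\mathcal M(U,\alpha)$ have different residua. The next lemma is proved in the Appendix.

**Lemma 2.3.** If $c$ takes at most $b$ values on each of $U\cap N_1$ and $U\cap N_2$, then $U$ has $O(b+m+1)$ breakpoints.

## 3 Two Families of Facets of $Q(\mu,\lambda,F)$

It is convenient to work on faces of $Q$.

**Observation 3.1.** Let $H$ be a nonempty face of $Q$ and let $\sigma\in\mathbb R^N$ be nonconstant. Suppose that the $y$-coefficient vectors of the equations satisfied by $H$ form the space spanned by $\sigma$ and $\mathbf 1$. Then $Q$ has a facet with $\alpha=\kappa\sigma+\kappa'\mathbf 1$ and $\kappa\ne0$.

Indeed, every equation of $H$ is a linear combination of the equations of the facets containing $H$.

We say that $(\mu,\lambda)$ *admits $g$ types* if there are an instance with integer $F$ and a class with the following property. For all $n_1,\dots,n_g\ge1$, after $n_1+\dots+n_g$ *extra* arcs are added to this class, there is a facet in which $\alpha$ takes $g+1$ values on the class. In increasing or in decreasing order, their multiplicities are the original size of the class followed by $n_1,\dots,n_g$.

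**Proposition 3.2.** If $1\le i\le m$ and $1\le g\le q_i-2$, then $(\mu,\lambda)$ admits $g$ types.

*Proof.* Use the notation of Observation 2.1 and put $\varepsilon:=r_i$. Take arcs $1,\dots,(g+1)p-1$ of capacity $a$, and $v_0:=gp'+1$ *core* arcs of capacity $a'$. The extra arcs have capacity $a'$. Let $F:=v_0a'-\varepsilon$.

Consider a feasible point with $y(N)=F$ that has $u$ open arcs of capacity $a$ and $v$ of capacity $a'$. Then

$$0\le p\,s(N)=a'\bigl(p'u+p(v-v_0)\bigr)+\varepsilon(u+p).$$

Since $\varepsilon(u+p)<\varepsilon pq_i\le a'$, we have $p'u+p(v-v_0)\ge0$. Let $G$ be the face on which $y(N)=F$ and this inequality is tight. Its feasible points satisfy

$$u=lp,\qquad v=v_0-lp',\qquad s(N)=(l+1)\varepsilon$$

for some $l\in\{0,\dots,g\}$. As $(g+1)\varepsilon<\mu$, any open arc can take all of the slack.

Define groups $G_1:=\{1,\dots,2p-1\}$ and $G_k:=\{kp,\dots,(k+1)p-1\}$ for $2\le k\le g$. The arcs of $G_k$ receive the pair $(\sigma_k,\tau_k)$, where

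$$\sigma_1=p,\quad\tau_1=2,\quad\sigma_{k+1}=p\tau_k,\quad\tau_{k+1}=\tau_k+(k+1)(\sigma_{k+1}-\sigma_k).$$

Both sequences increase strictly. Let $T_l$ be the sum of the $\tau$-values of the first $lp$ arcs. For $l\geq1$ we have $T_{l+1}-T_l=(p-1)\tau_l+\tau_{l+1}$, and induction gives $T_l=(l+1)\sigma_l$. The differences $T_{l+1}-T_l$, $l\geq0$, increase strictly.

Core arcs receive the pair $(0,0)$. An extra arc of type $k\in\{0,\dots,g-1\}$ receives

$$\sigma'_k:=T_{k+1}-T_k,\qquad\tau'_k:=\max_{0\le l\le g}\bigl((l+1)\sigma'_k-T_l\bigr)>0 .$$

The maximum is attained at $l=k$ and $l=k+1$. Writing $(\sigma(j),\tau(j))$ for the pair of arc $j$, we claim that

$$\varepsilon^{-1}\sum_j\sigma(j)s_j\le\sum_j\tau(j)x_j\tag{1}$$

holds on $G$. It suffices to show that the right side is at least $(l+1)\sigma(j)$ for each open arc $j$. This is clear for core and extra arcs. For $j\in G_k$ with $k\le l$ it follows from $T_l=(l+1)\sigma_l$. If $k>l\ge1$, the right side is at least

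$$T_l+\tau_k-\tau_l\ge T_l+(l+1)(\sigma_k-\sigma_l)=(l+1)\sigma_k,$$

and the last inequality is an equation for $k=l+1$.

Let $H$ be the face of $G$ defined by (1), and consider any equation of $H$ in the variables $(x,s)$. For $l=0$ we may open the core and put the slack on any core arc. For $l=1$ we may open any $p$ arcs of $G_1$ and any $v_0-p'$ core arcs, and put the slack on any open arc of $G_1$. All these points lie in $H$. So both coefficients are constant on the core and on $G_1$. With the right-hand side this leaves five unknowns, subject to two independent conditions.

Every other arc $j$ carries two different slacks in two points of $H$ whose remaining open arcs lie in the core or in earlier groups. For $j\in G_k$ use the first $lp-1$ arcs with $l=k-1,k$. For an extra arc of type $k$ use the first $lp$ arcs with $l=k,k+1$. So the remaining coefficients are determined successively.

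Hence the equations of $H$ form a space of dimension at most three. It is spanned by (1) and the two equations defining $G$, and Observation 3.1 applies. ■

The second construction rests on Klein's classical interpretation of a continued fraction as a lattice polygon.

**Proposition 3.3.** If $m\ge4$, then $(\mu,\lambda)$ admits $g:=\lfloor m/2\rfloor-1$ types.

*Proof.* Take a core of $\lambda$ arcs of capacity $\mu$ and $\mu+2$ arcs of capacity $\lambda$. The extra arcs have capacity $\lambda$. Let $F:=\lambda(\mu+1)-\mu+1$.

To a feasible point with $y(N)=F$ assign the vector $d:=(x(N_1)+1,\ x(N_2)-\mu-1)$. Then $d^1\ge1$ and $w(d)=s(N)+1\ge1$. Each $d_i$ with even $i\le m$ arises in this way, with $0\le x(N_1)<\lambda$, $1\le x(N_2)\le\mu+1$ and $s(N)=r_i-1<\mu$.

For $0\le l\le g$ put $\omega_l:=d^1_{2l+1}/r_{2l+1}$. These numbers are positive and increase strictly. The linear form $\omega_lw(d)+d^1$ vanishes at $d_{2l+1}$. Its least positive value on $\mathbb Z^2$ is therefore taken at $d_{2l}$ and at $d_{2l+2}$. Thus the face $y(N)=F$ satisfies an inequality

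$$\omega_ls(N)+x(N_1)\ge K_l$$

that is tight for these two vectors. Evaluating at $d_{2g}$ shows that $K_l\le K_g$.

Give each extra arc $j$ a type $l(j)\in\{0,\dots,g-1\}$. The same face satisfies

$$x(N_1)+\sum_{j\text{ core}}\omega_gs_j+\sum_{j\text{ extra}}\bigl(\omega_{l(j)}s_j+(K_g-K_{l(j)})x_j\bigr)\ge K_g .\tag{2}$$

To see this, use the inequality for the least type that is open, or for $l=g$ if no extra arc is open.

Let $H$ be the face on which $y(N)=F$ and (2) is tight. At $d_{2g}$ the slack is positive, and each class of the core has both open and closed arcs. So in any equation of $H$, the $s$-coefficient is constant on the core, and the $x$-coefficient is constant on each class of the core. The vectors $d_{2g}$ and $d_{2g+2}$ impose two independent conditions on these three numbers and the right-hand side.

The coefficients of an extra arc of type $l$ are then determined by $d_{2l}$ and $d_{2l+2}$, with this arc taking all the slack. So the equations of $H$ are spanned by (2) and $y(N)=F$, and Observation 3.1 applies. ■

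**Theorem 3.4.** For all coprime $\mu<\lambda$ and all sufficiently large $n$, there is an instance with $n$ arcs and integer $F$ such that

(a) some facet has at least $(h-2)/3$ distinct values $\alpha_j$;

(b) there are at least $n^{h/3-3}$ pairwise inequivalent facets.

*Proof.* Put $g:=\max\{q-2,\lfloor m/2\rfloor-1\}\ge(h-5)/3$. If $g\le0$, there is nothing to prove. Otherwise $(\mu,\lambda)$ admits $g$ types, which gives (a).

With $n'$ extra arcs there are $\binom{n'-1}{g-1}$ choices of $(n_1,\dots,n_g)$, all for the same polytope. An equivalence class of facets arises from at most two of them. Since $n-n'$ is fixed and $g-1>h/3-3$, (b) follows. ■

**Theorem 3.5.** Let $g\ge1$, $\mu\ge g+2$, $\lambda=\mu+1$, $F=(g+1)\mu-1$, $|N_1|=g+1$ and $N_2=\{1,\dots,g\}$. Put $S_l:=\sum_{k=l}^gk!$. Then

$$(g+1)!\,x(N)+\sum_{l=1}^g(S_{l+1}x_l-S_ls_l)-S_0\,s(N_1)\le(g+1)(g+1)!-S_0\tag{3}$$

defines a facet of $Q$. Every positive multiple of (3) with integer coefficients has a flow coefficient of at least $g!$. After $2g$ more arcs of capacity $\mu$ are added, the polytope has at least $2^{g-2}$ inequivalent facets.

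*Proof.* Here $m=1$ and $q_1=\mu$. We are in the situation of Proposition 3.2 with $p=p'=\varepsilon=1$, where $G$ is given by $y(N)=F$ and $x(N)=g+1$. The recursion yields $\sigma_l=S_0-S_l$ and $\tau_l=S_0-S_{l+1}$. As $s(N)=x(N_2)+1$ on $G$, inequality (3) agrees with (1) on $G$.

A set has nonnegative residuum exactly if it has at most $g$ arcs. So the points tested in (V2) lie in $G$, and (V2) holds. Condition (V3) follows from $\mu S_l\ge(g+1)!$ for $l\le g$.

The identity $\sum_{k=0}^gk\cdot k!=(g+1)!-1$ gives $\sum_{l=1}^gS_{l+1}=(g+1)!-S_0$. Hence (V1) holds. It is tight for $N_2$, and for $N_2$ with arc $g$ replaced by an arc of $N_1$.

These two tight points have $x(N)=g$ and different values of $y(N)$. So no nonzero combination of the two equations of $G$ holds at both. The equations of $H$ are spanned by those two and (3), and therefore (3) defines a facet.

The second claim follows from $S_0-S_1=1$ and $S_0\ge g!$. The third follows from the count in Theorem 3.4, because $\frac12\binom{2g-1}{g-1}\ge2^{g-2}$. ■

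## 4 A Complete Description of $Q(\mu,\lambda,F)$

Suppose that each class is linearly ordered. A set $W$ in (V1) is *ordered* if it meets each class $N_t$ in an initial segment. In (V2) we use initial segments of $N_t-j$ instead.

A *scheme with $b$ blocks* consists of

- an ordering of each class;
- a subdivision of the classes into intervals called levels, and of the levels into a total of $b$ intervals called blocks;
- at most $6b+4$ of the constraints (V1)–(V3), in which $W$ is ordered and $j$ is the first arc of a level.

Read these constraints as equations in $\gamma$, one unknown $c$ per block and one unknown $\alpha$ per level. If the solutions form a line spanned by a vector that satisfies (V1)–(V3), we call the corresponding inequality a *scheme inequality*.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for all coprime $\mu<\lambda$, all $N$ and all real $F>0$.

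(a) Every facet of $Q$ has at most $Ch$ blocks.

(b) The trivial inequalities and the scheme inequalities with at most $Ch$ blocks describe $Q$ completely. They fall into $(n+1)^{O(h)}$ equivalence classes.

(c) If $F$ is an integer, every facet can be scaled so that all $\alpha_j$ and $\beta_j$ are integers of absolute value at most $\lambda^{O(h)}$.

Fix a nontrivial facet. It spans an extreme ray of the cone (V1)–(V3). Moreover,

$$\alpha_j=\max\Bigl\{0,\ \frac{c_j}{a_j},\ \max_{W}\frac{c(W)+c_j-\gamma}{a_j-\rho(W)}\Bigr\}$$

with $W$ as in (V2), since otherwise a multiple of $y_j\le a_jx_j$ could be split off. This is the usual formula for lifting a continuous variable; compare [12]. Interchanging two arcs in it shows that, within a class, $\alpha_j$ is a nondecreasing function of $c_j$.

Order each class by nonincreasing $c_j$. A *level* is a maximal set of arcs of one class with the same $\alpha_j$. This value is its *height*, and its first arc $j$ is its *leader*.

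A *root* of the level is an ordered set $W$ for which (V2) is tight at $(W,j)$. A root always comes with its level. The *point* of the root fills $W$, sends $\rho(W)$ through $j$ and closes all other arcs. If the level has roots, they are the ordered members of $\mathcal M(N-j,\alpha_j)$. Here, and when we speak of windows for the level, $a=a_j$. Roots have two basic properties.

(R1) Every $k\in W$ has $\alpha_k\ge\alpha_j$. Otherwise, shifting flow from $k$ to $j$ would violate the inequality.

(R2) If $k\in W$, then $W$ contains all arcs of the class of $k$ that have greater height than $k$.

The *profile* $\pi(W)$ lists how many arcs of each block belong to $W$. Replacing a tight set by the ordered set with the same count vector preserves tightness and the profile.

Let $W,W'$ be roots of two levels of the same class $N_t$, with leaders $j,j'$ and $\alpha_j>\alpha_{j'}$. We write $W\prec W'$ if $(W+j)\cap N_t\subseteq W'$. In that case $W'\setminus N_t$ is a proper subset of $W\setminus N_t$, because $a(W')<F<a(W+j)$.

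**Lemma 4.2.**

(a) If $W\not\prec W'$, then $\rho(W)\ge\rho(W')$. In case of equality, $\pi(W')$ is the profile of a root of the level of $j$ plus a vector that depends only on $j$, $j'$ and $\rho(W)$.

(b) If $W_1\prec W_2\prec W_3$, with leaders $j_1,j_2,j_3$, then $\rho(W_1)>\rho(W_2)$ and $\beta_{j_2}>0$.

*Proof.* Let $a$ be the capacity of the class.

(a) Choose $k\in((W+j)\cap N_t)\setminus W'$, with $k=j$ if $j\notin W'$. Apply (V2) to $(W+j-k,j')$ and to $(W'+k-j,j)$, and subtract the equations of the two roots. This gives

$$(\alpha_j-\alpha_{j'})(a-\rho(W))\le c_k-c_{j'}\le(\alpha_j-\alpha_{j'})(a-\rho(W')).$$

So $\rho(W)\ge\rho(W')$. In case of equality, $(W'+k-j,j)$ is tight, and the display determines the block of $k$.

(b) Let $P_1,P_2,P_3$ be the points of the roots. The vector $P_1-P_2+P_3$ has total flow $F$ and satisfies the facet inequality with equality. The three sets are nested in each class. So this vector is feasible, except that $j_2$ is closed and carries the flow $a-\rho(W_2)$. Arc $j_1$ is open and carries $\rho(W_1)$.

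If $\rho(W_1)\le\rho(W_2)$, move all flow from $j_2$ to $j_1$. If $\beta_{j_2}=0$, open $j_2$ and move a little flow to $j_1$. In either case we obtain a feasible point that violates the inequality. ■

**Lemma 4.3.** In each class, at most four levels have a root and a leader with $\beta_j=0$. At most $3(2m+3)$ levels have roots with residua in different windows.

*Proof.* Suppose that there are five levels of the first kind. Number them by decreasing height, with leaders $j_l$ and roots $W_l$. Then $j_l\in W_{l+1}$, since otherwise $(W_{l+1},j_l)$ violates (V2). By (R1) and (R2) we get $W_1\prec W_3\prec W_5$, contrary to Lemma 4.2(b).

Next, suppose that four levels, numbered in the same way, each have a root $W_l$ below and a root $W'_l$ above the same boundary between windows. Lemma 4.2(a) gives $W_1\prec W'_2$ and $W_3\prec W'_4$. The latter relation and (R2) give $W'_2\prec W'_4$. Then $\rho(W_1)>\rho(W'_2)$ by Lemma 4.2(b), which is false. There are at most $2m+3$ boundaries. ■

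A level is *regular* if it is a single block and the residua of its roots lie in one window but are not all equal. If this window has index $i$, Lemma 2.2 shows that $i\le m$. It also provides roots $W,W^+$ with

$$z(W^+)-z(W)=\pm d_i,\qquad\rho(W)-\rho(W^+)=r_i .$$

The set $A:=W^+\setminus W$ is nonempty and lies in one class, which we say the level *gains*. The set $B:=W\setminus W^+$ lies in the other class, and

$$c(A)-c(B)=\alpha_jr_i .\tag{4}$$

**Lemma 4.4.** All but $O(m+1)$ blocks are regular levels. Moreover, the facet is a scheme inequality for its own blocks and levels.

*Proof.* Let there be $b$ blocks and $L$ levels. Read the tight constraints among (V1)–(V3) as equations in the $b+L+1$ unknowns of a scheme. Their solutions form a line, so their rank is $b+L$.

Only leaders are needed. Let $k\neq j$ belong to the level of $j$. If $\beta_k=0$, then $k$ lies in the block of $j$. Now let $(W,k)$ be tight. If $j\in W$, then $(W-j+k,j)$ gives the same equation. If $j\notin W$, then (V2) forces $c_j=c_k$, and $(W,j)$ gives the same equation. An equation depends on $W$ only through $\pi(W)$, and it does so affinely. Hence only ordered sets are needed.

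We now use a parity argument in the spirit of Doignon [6]; compare also [5]. Let $\mathcal W$ be the family of tight ordered sets in (V1), or the family of roots of one level. Let $\Lambda$ be the lattice generated by the differences of their profiles.

Suppose that $W,W'\in\mathcal W$ satisfy $z(W)\equiv z(W')\pmod 2$. In each class, move any half of the symmetric difference from the larger set to the smaller. Both new sets have the average residuum, so both are tight. Since the halves are arbitrary, $c$ is constant on the symmetric difference in each class. Thus $\pi(W)-\pi(W')\in2\Lambda$.

It follows that $\operatorname{rank}\Lambda=\dim\Lambda/2\Lambda$ is less than the number of parity classes of count vectors in $\mathcal W$. So four equations of $\mathcal W$ imply the rest, and two suffice if the count vectors form a progression. Including (V3), each level needs at most six equations. This proves the second claim.

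Start with (V1) and add the equations level by level, by decreasing height in each class. Set aside the levels of height 0 and those counted in Lemma 4.3. There are $O(m+1)$ of them. By Lemma 2.2, every other level raises the rank by at most two. If it raises the rank by two, then one of the following holds.

(i) Its residua lie in one window and are not all equal.

(ii) Its residua lie in one window of index $m+1$.

All residua are congruent modulo 1, so a window of index $m+1$ contains at most one of them. The equations of a level of kind (ii) thus amount to one equation together with the conditions $c(W)=c(\tilde W)$ on its roots.

Suppose that three such levels, for the same class and window, each raise the rank by two. By Lemma 4.2(a), the second has a root $W_2$ with $W_1\prec W_2$ for all roots $W_1$ of the first. Otherwise its conditions $c(W)=c(\tilde W)$ would all be present already. Likewise the third has a root $W_3$ with $W_2\prec W_3$. This contradicts Lemma 4.2(b). So at most eight levels of kind (ii) raise the rank by two.

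If $L'$ levels are of kind (i), we obtain $b+L\le L+L'+O(m+1)$. Hence $b\le L'+O(m+1)$. Each of these $L'$ levels contains a block, and those that are not regular contain at least two. The first claim follows. ■

It remains to count the regular levels. Lemma 2.3 bounds their number in terms of the blocks that occur in their roots. But each new level is itself a block, which may occur in the roots of lower levels, as in Proposition 3.2. The next two lemmas limit this feedback.

**Lemma 4.5.** If a regular level of height $\alpha$ gains $N_t$, then no root of any level contains an arc $k\notin N_t$ with $\alpha_k<\alpha$.

*Proof.* Let $j,W,W^+,A,B$ belong to the regular level, and suppose that a root $W'$ contains such an arc $k$. By (R1) and (R2), $W'$ contains $(W+j)\setminus N_t$, and its leader is not in $W^+$.

Since $a(W')<a(W+j)$, we have $|W'\cap N_t|\le|W\cap N_t|$. So there is a set $A'\subseteq(W^+\cap N_t)\setminus W'$ with $|A'|=|A|$. As $A$ consists of the last arcs of $W^+\cap N_t$, we have $c(A')\ge c(A)$.

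In the point of $W'$, close $B$, fill $A'$ and lower the flow on $k$ by $r_i\le\mu$. The new point is feasible. By (4), the left side of the facet inequality grows by at least $(\alpha-\alpha_k)r_i>0$, a contradiction. ■

Fix a class $N_t$ and number its levels $1,\dots,L_t$ by decreasing height. For $0\le l\le L_t+1$, let $\varphi(l)$ be the largest number of a level that meets a root of one of the levels $1,\dots,l-1$. Put $\varphi(l):=0$ if there is none. By (R1), $\varphi(l)<l$ for $l\ge1$. The following lemma about the fifth iterate of $\varphi$ is proved in the Appendix.

**Lemma 4.6.** At most $2q+2$ of the levels of $N_t$ with number less than $\varphi^5(L_t+1)$ are regular.

*Proof of Theorem 4.1.* (a) Trivial inequalities have at most three blocks. For a nontrivial facet we may assume, by Lemma 4.4, that there is a regular level. Choose one of greatest height $\alpha^*$, and let $N_t$ be the class it gains. Put

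$$U_0:=\{k\notin N_t\mid\alpha_k\ge\alpha^*\}.$$

This set has $O(m+1)$ blocks by Lemma 4.4. Every root lies in $U_0\cup N_t$ by Lemma 4.5.

Let $1\le l\le L_t+1$, and let $U$ be the union of $U_0$ and the levels $1,\dots,\varphi(l)$ of $N_t$. It has at most $\varphi(l)+O(m+1)$ blocks. A level with number strictly between $\varphi(l)$ and $l$ has its roots inside $U$ and its leader outside. If it is regular, its height is therefore a breakpoint of $U$. Lemmas 2.3 and 4.4 give

$$l=O(\varphi(l)+m+1).$$

Lemmas 4.4 and 4.6 give $\varphi^5(L_t+1)=O(h)$. Applying the last display five times yields $L_t=O(h)$. So $U_0\cup N_t$ has $O(h)$ blocks.

The heights of the remaining regular levels are breakpoints of $U_0\cup N_t$, now taken for the other capacity. By Lemma 2.3 there are $O(h)$ of them. Together with Lemma 4.4 this proves (a).

(b) Scheme inequalities are valid, and the description is complete by (a) and Lemma 4.4. Up to equivalence we may fix the orderings. There are $(n+1)^{O(h)}$ subdivisions. An ordered set is determined by its count vector and by $j$, so each of the $O(h)$ constraints is one of $O(n^3)$ candidates.

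(c) The vertices of $Q$ are integral. We show that differences of vertices of the facet are spanned by integer vectors of $\ell_1$-norm $O(\lambda^2)$ parallel to the facet. An open arc without flow in a tight point has $\beta_j=0$, and closing it is a unit step along the facet. So consider tight vertices $P,P'$ without such arcs.

Let $X$ be the set of arcs that are full in $P$ and closed in $P'$, and define $X'$ symmetrically. Assume $a(X)\ge a(X')$. Outside $X\cup X'$ the two points differ in at most two arcs.

If $a(X')\ge2\mu\lambda$, each of $X$ and $X'$ has a subset of capacity exactly $\mu\lambda$, and we exchange these subsets. If instead $a(X)\ge a(X')+3\lambda$, we move one arc of $X$ from $P$ to $P'$. Either step gives two feasible points with the same sum, so both are tight. It also decreases $|X|+|X'|$. Each step has norm $O(\lambda^2)$, and so has $P-P'$ once no step applies.

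Thus the $2b$ block values of $(\alpha,\beta)$ are determined up to scaling by integer equations of norm $O(\lambda^2)$. Cramer's rule and Hadamard's inequality give the bound $\lambda^{O(b)}$, and (a) completes the proof. ■

For rational $F$, one inequality from each class in (b) can be listed in time $(n+1)^{O(h)}$ times a polynomial in the encoding length. Indeed, once $c$ is sorted, (V1) and (V2) need to be tested only for ordered sets.

## 5 Extensions

Every exchange vector $d_i$ with a large $q_i$, $i\ge1$, generates a long chain of coefficients by Proposition 3.2. One might expect these chains to combine into facets with about $q_1+\dots+q_m$ blocks. Theorem 4.1 rules this out in general: up to a constant factor, only the largest of these partial quotients and their number matter. We have not tried to optimize the constants.

Two questions remain. First, if one capacity divides the other, then $h=1$, and a description by closed formulas may be within reach. Second, one would like to know which quantity replaces $h$ for three or more capacities. Our proof does not extend directly, because Lemma 4.2(b) uses the fact that a root which grows in one class must shrink in the other.

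## Appendix

**Proof of Lemma 2.3.** We may assume that some $W\subseteq U$ has $0<\rho(W)<a$. The optimal value is a convex piecewise linear function of $\alpha$. Let $\rho_0<\dots<\rho_K$ be its slopes, and let $W_l$ be optimal on the piece with slope $\rho_l$. At the $l$-th breakpoint both $W_{l-1}$ and $W_l$ are optimal, and all optimal sets have residua in $[\rho_{l-1},\rho_l]$. For at most $2m+3$ breakpoints this interval meets two windows.

Consider the breakpoints whose intervals lie in a given window of index $i$. They are consecutive, and if there are any, then $i\le m$. By Lemma 2.2 their optimal count vectors join into one progression $z,z+d,\dots,z+gd$ with $w(d)=-r_i$ and $d=\pm d_i$. The length of the window gives $g<q_i$.

Let $f_t(u)$ be the sum of the $u$ largest values of $c$ on $U\cap N_t$, interpolated linearly, and let $f(z):=f_1(z^1)+f_2(z^2)$. Each of our breakpoints has the form

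$$\bigl(f(z+ld)-f(z+(l+1)d)\bigr)/r_i .$$

So their number is at most $1+k_1+k_2$. Here $k_t$ counts the $l\in\{1,\dots,g-1\}$ for which $f_t$ has a kink strictly between $z^t+(l-1)d^t$ and $z^t+(l+1)d^t$.

Fix $t$. Let $\nu_i$ be the least number of closed intervals of length $|d_i^t|$ that cover all kinks of $f_t$. Then $b\ge\nu_0\ge\dots\ge\nu_{m+1}\ge0$. We claim that

$$k_t\le3(\nu_i-\nu_{i+1})+5 .$$

This is clear if $d_i^t=0$. Otherwise take a cover with $\nu_i$ intervals. Each of them meets at most three of the open intervals counted by $k_t$. If it meets one with $2\le l\le g-2$, it lies between $z^t$ and $z^t+gd^t$. So at least $(k_t-2)/3$ covering intervals lie in this range. Since $g|d_i^t|\le|d^t_{i+1}|$, one interval of the next length replaces all of them. This proves the claim.

There are at most two windows of each index. Summation over the windows telescopes and gives $O(b+m+1)$. ■

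**Proof of Lemma 4.6.** Let $a$ be the capacity of $N_t$, and let $N'$ be the other class, with capacity $a'$. Put $l_5:=L_t+1$ and $l_g:=\varphi(l_{g+1})$ for $g=4,\dots,0$. We may assume $l_0\ge1$. Call the levels of $N_t$ with number less than $l_0$, and their roots, *early*.

For $0\le g\le4$ choose a root $V_g$ that meets level $l_g$ and belongs to a level with number in $[l_g,l_{g+1})$. Let $\delta_g$ be the height of the latter level. By (R1) and (R2), every early root $W$ satisfies

$$W\prec V_0\prec V_1\prec V_2\prec V_3\prec V_4,$$

and $V_{g+1}$ contains all arcs of $N_t$ of height at least $\delta_g$. If $W,W'$ are early roots and $W$ belongs to the higher level, Lemma 4.2 gives $\rho(W)\ge\rho(W')$. It also gives, for every early root $W$,

$$\rho(W)>\rho(V_0)>\rho(V_1)>\rho(V_2).$$

*Step 1. If $k\in N'$ is missing from an early root, then $c_k<\delta_2a'$.*

The arc $k$ is also missing from $V_4$. The point of $V_4$ sends at least $a'$ units less through $N'$ than the point of $V_3$. So it sends at least $a'$ units through $N_t\setminus V_3$, where all heights are below $\delta_2$. Remove $a'$ units there and fill $k$. Validity at the new point gives the claim.

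Now take any early regular level, with leader $j$, height $\alpha$ and data $i,W,W^+,A,B$ as in (4). Since $V_0$ contains a lower arc of $N_t$, Lemma 4.5 shows that the level gains $N_t$. Also $i\ge1$, because $i=0$ would require both $a=\lambda$ and $A\subseteq N_1$. So Observation 2.1 applies, with $|A|=p$ and $|B|=p'$.

*Step 2. We have $a-\rho(W)\le r_{i-1}$.*

Put $\bar\theta:=c(B)/(p'a')$. Step 1 gives $\bar\theta<\alpha$, so (4) gives $c(A)>\bar\theta pa$. Add to $W$ the best $p_-$ arcs of $A$ and remove the worst $p'_-$ arcs of $B$. The residuum grows by $r_{i-1}$, and $c$ changes by at least

$$\bar\theta(p_-a-p'_-a')=-\bar\theta r_{i-1}>-\alpha r_{i-1}.$$

If $\rho(W)+r_{i-1}<a$, the new set would violate (V2) for $j$.

From now on let our level be the highest early regular level, and put $\Delta:=\rho(W^+)-\rho(V_0)$. Consider a lower early regular level, with data $i',W'$. By Step 2,

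$$r_{i'-1}\ge a-\rho(W')\ge a-\rho(W)>r_i,$$

so $r_{i'}\ge r_i$. The residua of the lower early regular levels thus span intervals of length at least $r_i$. These intervals have disjoint interiors and lie in $[\rho(V_0),\rho(W^+)]$. It therefore suffices to prove $\Delta<2(q_i+1)r_i$.

*Step 3. We have $|V_0\setminus W^+|\le p_+$.*

Put $u:=|V_0\setminus W^+|$ and $v:=|W^+\setminus V_0|$, so that $ua-va'=\Delta<a$. Suppose that $u\ge p_++1$. Then

$$va'>p_+a=p'_+a'-r_{i+1}>(p'_+-1)a',$$

so $v\ge p'_+$. Between the points of $V_0$ and $W^+$, exchange $p_+$ arcs of $V_0\setminus(W^++j)$ for $p'_+$ arcs of $W^+\setminus V_0$. Also transfer $r_{i+1}$ units of flow on $j$ from the first point, where $j$ is full, to the second.

Since $\rho(W^+)+r_{i+1}<a$, both new points are feasible. Their sum is unchanged, so both are tight. Thus our level has a root with count vector $z(W^+)\pm d_{i+1}$, contrary to Lemma 2.2.

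*Step 4. We have $\Delta<2(q_i+1)r_i$.*

Put $\theta:=\max_{k\in B}c_k/a'$. By Step 1, $\theta<\delta_2$. Every $k\in W^+\cap N'$ has $c_k\ge\theta a'$.

For $k\in N_t$ put $\eta_k:=c_k-\theta a$. By (4), $\eta(A)\le(\alpha-\theta)r_i$. No arc of $N_t\setminus W^+$ has a larger $c$-value than any arc of $A$. For the leader $j$ this holds by (R1), because its level is a single block. Hence

$$\eta_k\le(\alpha-\theta)r_i/p\qquad(k\in N_t\setminus W^+).\tag{5}$$

Let $(X,Y,\delta)$ be $(W^+,V_0,\delta_0)$ or $(V_1,V_2,\delta_2)$. Applying (V2) to $X$ and the leader of $Y$ gives $c(Y)-c(X)\ge\delta(\rho(X)-\rho(Y))$. Since $Y\setminus X\subseteq N_t$ and $X\setminus Y\subseteq W^+\cap N'$, we obtain

$$\eta(Y\setminus X)\ge(\delta-\theta)(\rho(X)-\rho(Y))>0.\tag{6}$$

For the second triple, (6) yields an arc $k\in V_2\setminus V_1$ with $\eta_k>0$. It has $\alpha_k<\delta_0$. Compare (V2) at $(W^+,k)$ with the equation at $(W^+,j)$. As $a-\rho(W^+)>2r_i$, this comparison and (5) give

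$$0<\eta_k\le\eta_j-2r_i(\alpha-\alpha_k)<(\alpha-\theta)r_i-2r_i(\alpha-\delta_0).$$

Therefore $\delta_0-\theta>(\alpha-\theta)/2$. For the first triple, (5), (6) and Step 3 now give

$$\tfrac12(\alpha-\theta)\Delta<\eta(V_0\setminus W^+)\le p_+(\alpha-\theta)r_i/p\le(q_i+1)(\alpha-\theta)r_i .$$

So $\Delta<2(q_i+1)r_i$, and at most $2q+1$ early regular levels lie below the highest one. ■

## References

[1] A. Agra, M. Constantino, "Description of 2-integer continuous knapsack polyhedra", *Discrete Optimization* 3, 95–110 (2006).

[2] A. Agra, M. Constantino, "Lifting two-integer knapsack inequalities", *Mathematical Programming* 109, 115–154 (2007).

[3] G. Angulo, M. Van Vyve, "Fixed-charge transportation problems on trees", arXiv:1511.08179 (2015).

[4] A. Atamtürk, "Flow pack facets of the single node fixed-charge flow polytope", *Operations Research Letters* 29, 107–114 (2001).

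[5] S. Dash, O. Günlük, L. A. Wolsey, "The continuous knapsack set", *Mathematical Programming* 155, 471–496 (2016).

[6] J.-P. Doignon, "Convexity in cristallographical lattices", *Journal of Geometry* 3, 71–85 (1973).

[7] Z. Gu, G. L. Nemhauser, M. W. P. Savelsbergh, "Lifted flow cover inequalities for mixed 0-1 integer programs", *Mathematical Programming* 85, 439–467 (1999).

[8] C. Hojny, C. Roy, "Computational aspects of lifted cover inequalities for knapsacks with few different weights", arXiv:2412.14919 (2024).

[9] M. Köppe, Q. Louveaux, R. Weismantel, "Intermediate integer programming representations using value disjunctions", arXiv:math/0603311 (2006).

[10] A. N. Letchford, G. Souli, "New valid inequalities for the fixed-charge and single-node flow polytopes", *Operations Research Letters* 47, 353–357 (2019).

[11] M. W. Padberg, T. J. Van Roy, L. A. Wolsey, "Valid linear inequalities for fixed charge problems", *Operations Research* 33, 842–861 (1985).

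[12] J.-P. P. Richard, I. R. de Farias Jr., G. L. Nemhauser, "Lifted inequalities for 0-1 mixed integer programming: basic theory and algorithms", *Mathematical Programming* 98, 89–113 (2003).

[13] R. Weismantel, "Hilbert bases and the facets of special knapsack polytopes", *Mathematics of Operations Research* 21, 886–904 (1996).
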